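\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathfrak d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Anchored outer approximation with deep cuts: a sharp stretched-exponential rate in fixed dimension under H\"older error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study outer approximation for projecting a point $x_0$ onto a nonempty intersection of closed convex sets in $\RR^n$. Each iterate is the projection of $x_0$ onto the intersection of all halfspaces stored so far. We assume that every stored halfspace is \emph{deep}: it captures a fixed fraction $\theta$ of the constraint violation at the iterate that produced it. Without smoothness or regularity assumptions, we prove that the smallest violation in $k$ iterations is $\mathcal O(\exp(-bk^{1/n}))$. The constant $b>0$ depends only on $n$ and $\theta$, and is very small for large $n$. Under a H\"older error bound with exponent $\gamma$, the norm error is $\mathcal O(\exp(-b\gamma k^{1/n}/2))$. It thus decays faster than every power of $k$, which is impossible for Halpern's iteration from an infeasible anchor. The exponent $1/n$ is optimal for every $n$ and every $\theta<1$, and also for exact gradient cuts. For exact projections onto two sets with a common interior point, linear convergence can fail in every dimension $n\ge3$. Deep cuts can be obtained from MAP, Cimmino's method and product-space CRM, and from 3PM/A3PM after discarding shallow halfspaces. The same argument shows that Kelley's method for a Lipschitz convex function on a compact convex subset of $\RR^n$ needs only $\mathcal O(\log^{n+1}(1/\varepsilon))$ iterations for fixed $n$, provided that ties are broken by distance to a fixed point.
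\end{abstract}

\section{Introduction}

Many computations in statistics, imaging and optimization require the point closest to given data among all points satisfying several convex constraints. Let $U_1,\dots,U_m$ be closed convex subsets of the Euclidean space $\RR^n$ with
\[
S:=\bigcap_{i=1}^m U_i\neq\varnothing .
\]
For an anchor $x_0\in\RR^n$, the best approximation problem is
\begin{equation}\label{BAP}
\min_{x\in S}\|x-x_0\|, \tag{BAP}
\end{equation}
and its solution is $x^\star:=P_S(x_0)$. Typically one can project onto each $U_i$, exactly or approximately, but not onto $S$.

Barros, Guigues, Behling and Santos \cite{BGBS} solve \eqref{BAP} by Halpern's iteration \cite{Halpern},
\begin{equation}\label{eq:halpern}
x_{k+1}=\alpha_kx_0+(1-\alpha_k)Tx_k,\qquad \alpha_k\in(0,1],\quad\alpha_k\to0,\quad\textstyle\sum_k\alpha_k=\infty .
\end{equation}
Their operators $T$ include the method of alternating projections (MAP), Cimmino's method, circumcentered reflections (CRM and SCCRM), and the parallel polyhedral projection method (3PM) with its approximate version (A3PM). Under a H\"older error bound with exponent $\gamma\in(0,1]$, they obtain $\|x_k-x^\star\|=\mathcal O(k^{-\gamma/(4-2\gamma)})$ for $\alpha_k=1/k$.

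There is a limit to what a better operator can achieve in \eqref{eq:halpern}. If $\|Tx-x^\star\|\le\|x-x^\star\|$ for all $x$, then
\[
\alpha_k\|x_0-x^\star\|\le\|x_{k+1}-x^\star\|+\|x_k-x^\star\|,
\]
so the errors are not even summable when $x_0\notin S$. On the other hand, the operator that performs best in the experiments of \cite{BGBS}, A3PM, constructs halfspaces containing $S$ and uses them only once. This suggests storing such halfspaces and letting the anchor act through a projection:
\begin{equation}\label{OA}
\Omega_0=\RR^n,\qquad x_k=P_{\Omega_k}(x_0),\qquad
\Omega_{k+1}=\{y\in\Omega_k:\ a(y)\le0\ \ \forall a\in\mathcal A_k\}. \tag{OA}
\end{equation}
Here $\mathcal A_k$ is a finite family of affine functions, called \emph{cuts}, that are positive at $x_k$ and nonpositive on $S$. This is the classical outer approximation method. It has no stepsizes and does not use the constants of an error bound.

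We determine its worst-case rate in fixed dimension when all stored cuts are deep. Let $\delta(x):=\max_i\dist(x,U_i)$. A cut $a$ is $\theta$-deep at $x_k$ if $a\le\delta$ everywhere and $a(x_k)\ge\theta\,\delta(x_k)$. For instance, the supporting halfspace at the projection onto a farthest set gives $\theta=1$. For fixed $n$ and $\theta<1$, and with $\|x_0-x^\star\|=1$, we show that the worst-case number of iterations needed to reach $\delta(x_k)\le\varepsilon$ is
\[
\Theta\bigl(\log^n(1/\varepsilon)\bigr).
\]
The upper bound also holds for $\theta=1$.

\paragraph{Related work.}
Cutting-plane methods of this kind originate with Cheney and Goldstein \cite{CheneyGoldstein} and Kelley \cite{Kelley}. Versions for best approximation were developed by Haugazeau \cite{Haugazeau}, Combettes \cite{Combettes} and Pang \cite{Pang}, among others. The general complexity bounds known to us are powers of $1/\varepsilon$. A packing argument gives $\mathcal O(\varepsilon^{-n})$ iterations; see, e.g., \cite{MutapcicBoyd}. A strongly convex objective and a Slater point give polynomial rates with exponents independent of $n$ \cite{LevitinPolyak,Topkis70}. Linear rates have been obtained under additional structural assumptions \cite{Wolfe,Topkis82}. In dimension one, subgradient cuts give the Newton--Dinkelbach method, for which a logarithmic bound is classical \cite{Radzik}. We know of no earlier polylogarithmic bound for arbitrary convex constraints in every fixed dimension.

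An example of Nemirovski, presented in \cite[Section~XV.1.1]{HUL}, shows that Kelley's method can require a power of $1/\varepsilon$ iterations in fixed dimension. In that example the model has many minimizers, and the iterates are chosen unfavorably among them. Corollary~\ref{cor:kelley} shows that this freedom is essential for such a dependence on $\varepsilon$.

Among other projection methods, cyclic projections have polynomial rates on basic semialgebraic convex sets \cite{BLY}. Rates for Dykstra's algorithm under regularity assumptions appear in \cite{Pinto,WangPong}. Methods that query a center of a localization set, such as the ellipsoid method, converge linearly in fixed dimension \cite{NY}. Our results concern the behavior of \eqref{OA} and of Kelley's method, and do not improve on that oracle complexity.

The contributions are the following.
\begin{itemize}
\item \textbf{A stretched-exponential rate for arbitrary convex sets.}
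With deep cuts, the smallest violation in $k$ iterations is $\mathcal O(\exp(-bk^{1/n}))$, where $b=b(n,\theta)>0$ is explicit (Theorem~\ref{thm:global}). Under a H\"older error bound, the norm error of the last iterate is $\mathcal O(\exp(-b\gamma k^{1/n}/2))$ (Theorem~\ref{thm:rate}).
\item \textbf{Sharpness.}
The exponent $1/n$ cannot be increased for any $\theta<1$, even when $S$ is an orthant, nor for exact gradient cuts under Slater's condition. For exact projections onto two sets in $\RR^n$, $n\ge2$, it cannot be increased beyond $1/(n-1)$ (Theorem~\ref{thm:sharp}).
\item \textbf{Kelley's method.}
When ties are broken by distance to a fixed point, Kelley's method minimizes a Lipschitz convex function on a compact convex set in $\mathcal O(\log^{n+1}(1/\varepsilon))$ iterations for fixed $n$ (Corollary~\ref{cor:kelley}).
\end{itemize}

The upper bound rests on one observation. Every long interval of iterations contains a long subinterval whose cuts are all satisfied by one convex combination of earlier iterates from the interval. We prove this by combining the classical packing argument with the determinant-doubling exchanges that Awerbuch and Kleinberg \cite{AK} use to compute barycentric spanners. Nesting the observation $n$ times contradicts Radon's theorem, by the reasoning in the usual proof of Helly's theorem. The slow examples are counters with $n$ digits, in the spirit of Klee and Minty \cite{KleeMinty}.

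Section~\ref{sec:prel} states the assumptions and proves the subinterval lemma. Section~\ref{sec:main} contains the rates. Section~\ref{sec:instances} treats specific cuts and Kelley's method, and Section~\ref{sec:sharp} constructs the slow examples.

\section{Preliminaries}\label{sec:prel}

Following \cite{BGBS}, we write
\[
\dd(z):=\dist(z,S),\qquad \delta(z):=\max_{1\le i\le m}\dist(z,U_i).
\]
We set $D:=\dd(x_0)$ and let $\mathbb B$ be the closed ball that has the segment $[x_0,x^\star]$ as a diameter. A point $y$ \emph{satisfies} a cut $a$ if $a(y)\le0$, and \emph{violates} it otherwise. We use two standard facts.

\begin{proposition}\label{prop:standard}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $X\subset\RR^n$ is closed and convex and $y\in X$, then $\|z-y\|^2\ge\|z-P_Xz\|^2+\|P_Xz-y\|^2$ for all $z$.
\item (Radon \cite{Radon}.) Given $y_1,\dots,y_{n+2}\in\RR^n$, the indices can be split into two classes such that the convex hulls of the two corresponding families intersect.
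\end{enumerate}
\end{proposition}

It is useful to allow measures of violation other than $\delta$.

\begin{assumption}[Deep cuts]\label{ass:cuts}
There are a function $w:\RR^n\to[0,\infty)$ with zero set $S$ and constants $\theta\in(0,1]$ and $G>0$ with the following property. Whenever $x_k\notin S$, the family $\mathcal A_k$ in \eqref{OA} is finite and nonempty, and every $a\in\mathcal A_k$ satisfies
\[
a\le w\ \text{ on }\RR^n,\qquad a(x_k)\ge\theta\,w(x_k),\qquad\|\nabla a\|\le G .
\]
\end{assumption}

The first inequality gives $S\subset\Omega_k$, so the iterates are well defined. If $x_k\in S$, then $x_k=x^\star$, and we continue the sequence as a constant.

\begin{definition}[H\"older error bound]
The measure $w$ admits a H\"older error bound with exponent $\gamma\in(0,1]$ and constant $c>0$ if
\begin{equation}\label{eq:eb}
\dd(z)\le c\,w(z)^\gamma\qquad\forall z\in\mathbb B .
\end{equation}
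\end{definition}

For $w=\delta$, this is the H\"older regularity assumed in \cite{BGBS}, restricted to $\mathbb B$.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:cuts}, the iterates of \eqref{OA} have the following properties.
\begin{enumerate}[label=(\roman*)]
\item $x_k\in\mathbb B$ for all $k$.
\item $\|x_k-x^\star\|^2\le2D\,\dd(x_j)$ whenever $j\le k$.
\item If $x_k\notin S$, then $\conv\{x_0,\dots,x_k\}\cap\Omega_{k+1}=\varnothing$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $x^\star\in\Omega_k$, Proposition~\ref{prop:standard}(i) gives $\|x_k-x_0\|^2+\|x_k-x^\star\|^2\le D^2$, which is (i). The sets $\Omega_k$ decrease, so $\|x_k-x_0\|$ is nondecreasing. Therefore
\[
\|x_k-x^\star\|^2\le D^2-\|x_j-x_0\|^2\le2D\bigl(D-\|x_j-x_0\|\bigr)\le2D\,\dd(x_j),
\]
which is (ii). Every $y\in\conv\{x_0,\dots,x_k\}$ has $\|y-x_0\|\le\|x_k-x_0\|$. If also $y\in\Omega_{k+1}\subset\Omega_k$, uniqueness of the projection forces $y=x_k$. But $x_k$ violates the cuts in $\mathcal A_k$. This proves (iii).
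\end{proof}

The next definition collects everything that the counting argument uses. It does not involve an objective function.

\begin{definition}[Run]\label{def:run}
A \emph{$(\theta,G)$-run of length $K\ge1$} consists of points $x_0,\dots,x_K\in\RR^n$, positive numbers $w_0,\dots,w_{K-1}$, and nonempty families $\mathcal A_0,\dots,\mathcal A_{K-1}$ of affine functions such that:
\begin{enumerate}[label=(R\arabic*)]
\item every $a\in\mathcal A_j$ has $\|\nabla a\|\le G$, $a(x_j)\ge\theta w_j$, and $a(x_l)\le w_l$ for all $l<K$;
\item every $a\in\mathcal A_j$ has $a(x_l)\le0$ for $j<l\le K$;
\item for each $k<K$, every point of $\conv\{x_0,\dots,x_k\}$ violates a cut in $\mathcal A_0\cup\dots\cup\mathcal A_k$.
\end{enumerate}
We say that the cuts in $\mathcal A_j$ are \emph{born at time $j$}.
\end{definition}

For a given run, put
\begin{equation}\label{eq:constants}
\begin{gathered}
\Delta:=\diam\{x_0,\dots,x_K\},\qquad \underline w:=\min_{j<K}w_j,\qquad \kappa:=\frac{G\Delta}{\theta\underline w},\\
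C_{n,\theta}:=\Bigl(\frac{9(n+1)}{\theta}\Bigr)^{n+2},\qquad \Lambda:=C_{n,\theta}\log_2(2\kappa).
\end{gathered}
\end{equation}
For $a\in\mathcal A_j$, conditions (R1) and (R2) give
\begin{equation}\label{eq:wupper}
\theta w_j\le a(x_j)-a(x_{j+1})\le G\Delta .
\end{equation}
Hence $\kappa\ge1$ and $\Lambda>1$. Below, an \emph{interval} is a set of consecutive integers.

\begin{lemma}[Subinterval lemma]\label{lem:window}
Consider a $(\theta,G)$-run and an interval $I\subset\{0,\dots,K-1\}$ with $|I|\ge\Lambda$. There are an interval $I'\subset I$ with $|I'|\ge|I|/\Lambda$ and a point
\[
y\in\conv\{x_l:\ l\in I,\ l<\min I'\}
\]
that satisfies every cut born in $I'$.
\end{lemma}

\begin{proof}
Set $N:=n+1$ and
\[
\xi_l:=\frac{(x_l,1)}{w_l}\in\RR^N .
\]
For a cut $a$, let $\hat a$ be the linear functional on $\RR^N$ with $\hat a(x,1)=a(x)$. If $a$ is born at time $j$, then
\begin{equation}\label{eq:lifted}
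\hat a(\xi_l)\le1\ \ \text{for all }l,\qquad \hat a(\xi_j)\ge\theta,\qquad \hat a(\xi_l)\le0\ \ \text{for }l>j .
\end{equation}

We scan $I$ in increasing order, maintain a basis $b_1,\dots,b_N$ of $\RR^N$, and mark some times. The first time $s:=\min I$ is marked, and the initial basis is
\[
(e_1/G,0),\ \dots,\ (e_n/G,0),\ \xi_s .
\]
Basis vectors of the form $\xi_l$ are called \emph{genuine}. There will always be at least one. Their sum is a positive multiple of $(y,1)$, where $y$ is a convex combination of the corresponding points $x_l$. We call $y$ the \emph{current test point}. Each later time $j\in I$ is treated as follows.
\begin{enumerate}[label=(\alph*)]
\item If some coordinate of $\xi_j$ in the current basis exceeds $2$ in absolute value, replace the corresponding basis vector by $\xi_j$ and mark $j$.
\item Otherwise keep the basis, and mark $j$ if the current test point violates a cut born at time $j$.
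\end{enumerate}

\emph{Marks of type (a).}
The initial determinant has absolute value $G^{-n}/w_s$, which is at least $G^{-n}\theta/(G\Delta)$ by \eqref{eq:wupper}. Consider a basis with $r\ge1$ genuine vectors. Factor out their weights $1/w_l$ and subtract one genuine vector from the other genuine ones. Only one vector then has a nonzero last coordinate. By Hadamard's inequality, the absolute determinant is at most
\[
\underline w^{-r}\Delta^{r-1}G^{-(n+1-r)} .
\]
Its ratio to the initial value is at most $\theta^{-1}(G\Delta/\underline w)^r\le\kappa^N$. Each exchange more than doubles the absolute determinant. There are thus at most $N\log_2\kappa$ exchanges, and at most $N\log_2(2\kappa)$ bases occur.

\emph{Marks of type (b).}
Fix one of these bases, with test point $y$. Let $j<j'$ be two times marked by rule (b) while this basis is current, and choose $a\in\mathcal A_j$ with $a(y)>0$. The values of $\hat a$ on the $r$ genuine vectors are at most $1$ and have a positive sum. Their absolute values therefore sum to less than $2r$. On each of the other basis vectors, $|\hat a|\le1$, because $\|\nabla a\|\le G$. Hence
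\[
\sum_{i=1}^N|\hat a(b_i)|<2N .
\]
Let $\beta,\beta'\in[-2,2]^N$ be the coordinate vectors of $\xi_j$ and $\xi_{j'}$. By \eqref{eq:lifted},
\[
\theta\le\hat a(\xi_j-\xi_{j'})\le\|\beta-\beta'\|_\infty\sum_{i=1}^N|\hat a(b_i)| ,
\]
so $\|\beta-\beta'\|_\infty>\theta/(2N)$. The cube $[-2,2]^N$ is covered by $\lceil8N/\theta\rceil^N\le(9N/\theta)^N$ cubes of side $\theta/(2N)$. Each basis thus accounts for at most $(9N/\theta)^N$ marks of type (b).

\emph{Conclusion.}
The total number of marks is at most
\[
N\bigl(1+(9N/\theta)^N\bigr)\log_2(2\kappa)\le\Lambda/2 .
\]
At least $|I|/2$ times are unmarked. They form at most $\Lambda/2$ maximal intervals, since each such interval follows a mark. Let $I'$ be the longest, so that $|I'|\ge|I|/\Lambda$. The basis does not change during $I'$, and its genuine vectors come from times in $I$ before $\min I'$. As no time in $I'$ is marked, its test point satisfies every cut born in $I'$.
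\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Global convergence without an error bound}

We first bound the length of an arbitrary run.

\begin{theorem}[Length of a run]\label{thm:run}
With the notation \eqref{eq:constants}, every $(\theta,G)$-run in $\RR^n$ has length $K<\Lambda^n$. Equivalently,
\[
\min_{j<K}w_j<\frac{2G\Delta}{\theta}\;2^{-K^{1/n}/C_{n,\theta}} .
\]
\end{theorem}

\begin{proof}
Suppose that $K\ge\Lambda^n$. Starting from $I_0:=\{0,\dots,K-1\}$, apply Lemma~\ref{lem:window} $n$ times. This gives intervals
\[
I_0\supset I_1\supset\dots\supset I_n,\qquad |I_r|\ge\Lambda^{n-r},
\]
with first elements $s_0<s_1<\dots<s_n$, and points
\[
y_r\in\conv\{x_l:\ s_{r-1}\le l<s_r\},\qquad r=1,\dots,n,
\]
such that $y_r$ satisfies every cut born in $I_r$. Put
\[
k:=s_n,\qquad y_{n+1}:=x_k,\qquad y_{n+2}:=x_{k+1},\qquad \mathcal A:=\mathcal A_0\cup\dots\cup\mathcal A_k .
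\]

Let $r\le n$. By (R2), the point $y_r$ satisfies the cuts born before $s_{r-1}$. It also satisfies those born at times $s_r,\dots,k$, because these times belong to $I_r$. So the only cuts of $\mathcal A$ that $y_r$ can violate are born in $[s_{r-1},s_r)$. Again by (R2), $y_{n+1}$ can violate only those born at time $k$, and $y_{n+2}$ violates none. These sets of times are disjoint. Consequently, \emph{each cut of $\mathcal A$ is violated by $y_r$ for at most one index $r\in\{1,\dots,n+2\}$.}

By Radon's theorem, the indices split into two classes whose convex hulls share a point $z$. Each cut of $\mathcal A$ is satisfied by all the points of at least one class, and hence by $z$. One class does not contain the index $n+2$, so $z\in\conv\{x_0,\dots,x_k\}$. This contradicts (R3).
\end{proof}

Applied to \eqref{OA}, this gives a bound that depends on the sets only through $D$ and the constants of Assumption~\ref{ass:cuts}.

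\begin{theorem}[Rate for the violation]\label{thm:global}
Under Assumption~\ref{ass:cuts}, the iterates of \eqref{OA} satisfy
\begin{equation}\label{eq:violation}
\min_{0\le j<k}w(x_j)\le\frac{2GD}{\theta}\;2^{-k^{1/n}/C_{n,\theta}}\qquad\forall k\ge1 .
\end{equation}
If $w$ is continuous, then $x_k\to x^\star$.
\end{theorem}

\begin{proof}
If $w(x_j)=0$ for some $j<k$, then \eqref{eq:violation} is clear. Otherwise $x_0,\dots,x_k$, with $w_j:=w(x_j)$, form a $(\theta,G)$-run. Indeed, (R1) follows from Assumption~\ref{ass:cuts}, (R2) holds because $x_l\in\Omega_l$, and (R3) is Lemma~\ref{lem:basic}(iii). Lemma~\ref{lem:basic}(i) gives $\Delta\le D$, so Theorem~\ref{thm:run} yields \eqref{eq:violation}.

In particular, $\inf_jw(x_j)=0$. If $w$ is continuous, compactness of $\mathbb B$ gives $\inf_j\dd(x_j)=0$. Lemma~\ref{lem:basic}(ii) then shows that $x_k\to x^\star$.
\end{proof}

\subsection{Rate of convergence under a H\"older error bound}

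The violations $w(x_k)$ need not be monotone. By Lemma~\ref{lem:basic}(ii), however, one iterate close to $S$ controls the errors of all later iterates.

\begin{theorem}[Rate of convergence]\label{thm:rate}
Suppose that Assumption~\ref{ass:cuts} and the error bound \eqref{eq:eb} hold. Then, for all $k\ge1$,
\[
\|x_k-x^\star\|\le(2cD)^{1/2}\Bigl(\frac{2GD}{\theta}\Bigr)^{\gamma/2}\,2^{-\gamma k^{1/n}/(2C_{n,\theta})} .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:basic}(i)--(ii) and \eqref{eq:eb} give $\|x_k-x^\star\|^2\le2cD\min_{j<k}w(x_j)^\gamma$. Now apply \eqref{eq:violation}.
\end{proof}

Solving this inequality for $k$ gives the iteration complexity.

\begin{corollary}[Complexity]
Under the hypotheses of Theorem~\ref{thm:rate}, let $D>0$ and $\varepsilon>0$. Then $\|x_k-x^\star\|\le\varepsilon$ for every $k\ge1$ such that
\[
k^{1/n}\ge C_{n,\theta}\Bigl(\log_2\frac{2GD}{\theta}+\frac1\gamma\log_2\frac{2cD}{\varepsilon^2}\Bigr).
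\]
For a fixed problem, $\mathcal O\bigl((\gamma^{-1}\log(1/\varepsilon))^n\bigr)$ iterations therefore suffice as $\varepsilon\to0$.
\end{corollary}

\begin{remark}
The corresponding bound in \cite{BGBS} for Halpern's iteration is $\mathcal O(\varepsilon^{-(4/\gamma-2)})$. There $\gamma$ determines the power of $1/\varepsilon$, while here it affects only a constant factor. The comparison is asymptotic in $\varepsilon$, since $C_{n,\theta}$ grows rapidly with $n$. Moreover, an iteration of \eqref{OA} solves a quadratic program in $n$ variables with all the stored cuts as constraints.
\end{remark}

\section{Rates of convergence for special instances}\label{sec:instances}

We now extract deep cuts from the operators studied in \cite{BGBS}. Throughout, $x=x_k\notin S$. We use the following fact repeatedly: if an affine function $a$ is nonpositive on a nonempty closed set $U$, then
\begin{equation}\label{eq:minorant}
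a(y)\le\|\nabla a\|\dist(y,U)\qquad\forall y\in\RR^n .
\end{equation}
Sections~\ref{sec:map}--\ref{sec:3pm} verify Assumption~\ref{ass:cuts} with $w=\delta$ and $G=1$, without any regularity of the sets.

\subsection{Method of Alternating Projections}\label{sec:map}

Let $p_0:=x$, $p_i:=P_{U_i}p_{i-1}$ and $r_i:=p_{i-1}-p_i$. We store the single cut
\[
a(y):=\frac{\sum_{i=1}^m\langle r_i,y-p_i\rangle}{\sum_{i=1}^m\|r_i\|}.
\]

\paragraph{Verification of Assumption~\ref{ass:cuts}.}
The path $p_0,\dots,p_m$ visits every set, so $\sum_i\|r_i\|\ge\delta(x)>0$. The $i$th term of the numerator is nonpositive on $U_i$. Thus $a\le\delta$ by \eqref{eq:minorant}, and clearly $\|\nabla a\|\le1$. Since $x-p_i=r_1+\dots+r_i$,
\[
\sum_i\langle r_i,x-p_i\rangle=\frac12\Bigl\|\sum_ir_i\Bigr\|^2+\frac12\sum_i\|r_i\|^2\ge\frac1{2m}\Bigl(\sum_i\|r_i\|\Bigr)^2 .
\]
Hence we may take $\theta=1/(2m)$.

\subsection{Cimmino's Method and CRM in product space}\label{sec:cim}

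Let $p_i:=P_{U_i}x$ and $r_i:=x-p_i$, and define $a$ by the same formula. Cimmino's step is a positive multiple of $-\nabla a$. Product-space CRM projects $x$ onto the hyperplane $\{a=0\}$; see \cite[Section~4.6]{BGBS}.

\paragraph{Verification of Assumption~\ref{ass:cuts}.}
As before, $a\le\delta$ and $\|\nabla a\|\le1$. By the Cauchy--Schwarz inequality,
\[
a(x)=\frac{\sum_i\|r_i\|^2}{\sum_i\|r_i\|}\ge\Bigl(\frac1m\sum_i\|r_i\|^2\Bigr)^{1/2}\ge\frac{\delta(x)}{\sqrt m}.
\]
Hence we may take $\theta=1/\sqrt m$.

\subsection{Filtered 3PM and A3PM}\label{sec:3pm}

An approximate projection of $x$ onto $U_i$ with accuracy $\zeta\in[0,1)$ is a point $p_i$ such that
\[
\dist(p_i,U_i)\le\zeta\dist(x,U_i),\qquad\langle x-p_i,y-p_i\rangle\le0\quad\forall y\in U_i .
\]
The second inequality defines the halfspace used by A3PM, and $\zeta=0$ gives that of 3PM. Fix a threshold $\rho\in(0,1]$. We store any nonempty subfamily of the cuts
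\[
a_i(y):=\frac{\langle x-p_i,y-p_i\rangle}{\|x-p_i\|}\qquad\text{with}\qquad\|x-p_i\|\ge\rho\max_l\|x-p_l\| .
\]

\paragraph{Verification of Assumption~\ref{ass:cuts}.}
The triangle inequality gives $\|x-p_l\|\ge(1-\zeta)\dist(x,U_l)$. Each stored cut therefore has $a_i(x)=\|x-p_i\|\ge\rho(1-\zeta)\delta(x)$. It has a unit gradient, and $a_i\le\delta$ by \eqref{eq:minorant}. Hence we may take $\theta=\rho(1-\zeta)$, independently of $m$.

\subsection{General operators under linear regularity}

All six operators of \cite{BGBS}, including SCCRM and unfiltered 3PM, satisfy a decrease condition of the form
\begin{equation}\label{eq:decrease}
\|Tx-s\|^2\le\|x-s\|^2-c_0\,\delta(x)^2\qquad\forall s\in S,
\end{equation}
with $c_0>0$. Let $T$ be any such operator, and suppose that $\dd\le c\,\delta$ on $\mathbb B$. We store the bisector cut
\[
a(y):=\frac{\|Tx-y\|^2-\|x-y\|^2}{2\|x-Tx\|}.
\]

\paragraph{Verification of Assumption~\ref{ass:cuts}.}
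By \eqref{eq:decrease}, $Tx\ne x$ and $a\le0$ on $S$. The iterates therefore stay in $\mathbb B$, as in Lemma~\ref{lem:basic}(i). The function $a$ is affine with a unit gradient, so $a\le\dd$. Taking $s=P_Sx$ in \eqref{eq:decrease} gives
\[
c_0\,\delta(x)^2\le\dd(x)^2-\|Tx-s\|^2\le2\,\dd(x)\|x-Tx\|=4\,\dd(x)\,a(x).
\]
Hence we may take $w=\dd$, $G=1$ and $\theta=c_0/(4c^2)$.

\subsection{Subgradient cuts and Kelley's method}\label{sec:kelley}

Suppose that $S=\{g\le0\}$ for a convex function $g:\RR^n\to\RR$. We store the cut $a(y):=g(x)+\langle v,y-x\rangle$, where $v\in\partial g(x)$.

\paragraph{Verification of Assumption~\ref{ass:cuts}.}
Take $w=\max\{g,0\}$ and $\theta=1$, and let $G$ bound the subgradients of $g$ on $\mathbb B$.

\medskip
Theorem~\ref{thm:run} also applies to Kelley's method for minimizing a convex function $f$ over a nonempty compact convex set $X\subset\RR^n$. Fix a point $\bar x\in\RR^n$. Starting from $x_0\in X$, choose $v_j\in\partial f(x_j)$ and define, for $k\ge1$,
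\[
\ell_j(x):=f(x_j)+\langle v_j,x-x_j\rangle,\qquad f_k:=\max_{j<k}\ell_j,\qquad t_k:=\min_Xf_k .
\]
Let $x_k$ be the minimizer of $f_k$ on $X$ that is nearest to $\bar x$. When the minimizer is unique, this is the usual iteration.

\begin{corollary}[Kelley's method]\label{cor:kelley}
If $M>0$ and $\|v_j\|\le M$ for all $j$, then this method satisfies
\[
\min_{1\le j\le k}f(x_j)-\min_Xf\le4M\diam(X)\;2^{-k^{1/(n+1)}/C_{n+1,1}}\qquad\forall k\ge1 .
\]
\end{corollary}

\begin{proof}
For $j\ge1$, set
\[
z_j:=(x_j,t_j/M)\in\RR^{n+1},\qquad w_j:=f(x_j)-t_j,\qquad a_j(x,t):=\ell_j(x)-Mt .
\]
Since $w_j\ge f(x_j)-\min_Xf$, we may assume that $w_1,\dots,w_k>0$. We claim that $z_1,\dots,z_{k+1}$, with the cuts $a_1,\dots,a_k$, form a $(1,\sqrt2M)$-run. Conditions (R1) and (R2) follow from $\ell_j\le f$, $\ell_j(x_j)=f(x_j)$, and $\ell_j(x_l)\le t_l$ for $j<l$.

For (R3), suppose that a convex combination $(y,t/M)$ of $z_1,\dots,z_j$ satisfies $a_1,\dots,a_j$. It also satisfies $\ell_0(y)\le t$, because each $z_l$ does. The sequence $(t_l)$ is nondecreasing, so
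\[
t_j\le f_j(y)\le t\le t_j .
\]
Thus $y$ minimizes $f_j$ on $X$, and every $z_l$ with positive weight has $t_l=t_j$. For such $l$, the inequality $f_l\le f_j$ shows that $x_j$ also minimizes $f_l$ on $X$, whence $\|x_l-\bar x\|\le\|x_j-\bar x\|$. It follows that $\|y-\bar x\|\le\|x_j-\bar x\|$, and so $y=x_j$. But $a_j(z_j)=w_j>0$, a contradiction.

Finally, $f(x_0)-M\diam(X)\le t_j\le f(x_0)$, so the run has diameter at most $\sqrt2\diam(X)$. Apply Theorem~\ref{thm:run} in dimension $n+1$.
\end{proof}

\section{Sharpness of the rate}\label{sec:sharp}

Each of the following examples is a single problem, independent of the target accuracy, whose feasible set has nonempty interior.

\begin{theorem}[Slow examples]\label{thm:sharp}
Let $n\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Let $\theta\in(0,1)$, $S=U_1=\RR^n_+$ and $x_0=-e_1$. There are cuts satisfying Assumption~\ref{ass:cuts} with $w=\delta$, $G=1$ and this $\theta$, and a constant $C=C(n,\theta)$, such that
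\[
\|x_k-x^\star\|\ge\delta(x_k)\ge\exp(-Ck^{1/n})\qquad\forall k\ge1 .
\]
These cuts come from approximate projections of accuracy $1-\theta$.
\item There is a convex $1$-Lipschitz function $g:\RR^n\to\RR$ with $\inf g<0$ for which the following holds. The iterates of \eqref{OA} for $S=\{g\le0\}$, with $x_0=-e_1$ and subgradient cuts, are points of differentiability of $g$, and for some $C=C(n)$,
\begin{equation}\label{eq:lower}
\|x_k-x^\star\|\ge\exp\bigl(-Ck^{1/n}\log(k+1)\bigr)\qquad\forall k\ge1 .
\end{equation}
\item In $\RR^{n+1}$ there are an anchor and two closed convex sets with a common interior point such that \eqref{OA}, with the exact 3PM halfspaces, satisfies \eqref{eq:lower}. Each iterate lies outside exactly one of the two sets, so filtering has no effect.
\end{enumerate}
\end{theorem}

All three parts use one construction. The first coordinate approaches its limit in stages. During stage $i$, the other $n-1$ coordinates behave like the digits of a counter in base $i$.

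\subsection{The counter}

Write $x=(t,v_1,\dots,v_{n-1})$ and let $x_0=-e_1$. Fix a nondecreasing sequence $(R_i)_{i\ge0}$ with $R_0\ge8n$, and put $\sigma_i:=R_i^{-2ni}$. Then $\sigma_{i+1}\le\sigma_i/R_{i+1}$. A \emph{word of stage $i\ge0$} is a tuple of integers
\[
\pi=(i,j_1,\dots,j_r),\qquad0\le r\le n-1,\quad1\le j_s\le i .
\]
List all words in dictionary order, with each word preceding its extensions:
\[
\pi_0=(0),\quad\pi_1=(1),\quad\pi_2,\ \dots
\]
For a word $\pi$ as above, write $R=R_i$ and define
\[
V_s:=\sigma_iR^{(n-1-s)i+j_s}\quad(1\le s\le r),\qquad x_\pi:=(-\sigma_i,V_1,\dots,V_r,0,\dots,0).
\]
These numbers satisfy
\begin{equation}\label{eq:V}
V_s\ge R\sigma_i,\qquad V_{s+1}\le V_s/R,\qquad V_1^2\le\sigma_i/R^2 .
\end{equation}
For $\pi\ne(0)$, define
\[
h_\pi(x):=-\sigma_i-t+\sigma_i\sum_{s=1}^r\mu_s\Bigl(1-\frac{v_s}{V_s}\Bigr),\qquad
\mu_s:=\begin{cases}2/R,&s<r,\\1-2n/R,&s=r.\end{cases}
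\]
Finally, let $i(k)$ be the stage of $\pi_k$, and set
\[
x_k:=x_{\pi_k},\quad \tau_k:=\sigma_{i(k)},\quad a_k:=\frac{h_{\pi_{k+1}}}{\|\nabla h_{\pi_{k+1}}\|},\quad u_k:=-\nabla a_k,\quad\eta_k:=\frac{4n}{R_{i(k+1)}} .
\]

\begin{lemma}\label{lem:counter}
The following hold for all $k,l\ge0$.
\begin{enumerate}[label=(\roman*)]
\item $a_l\le0$ on $\RR^n_+$, and $a_l(x_k)\le\tau_k$.
\item $u_k$ is a unit vector with nonnegative entries, and its first entry is at least $1-\eta_k/2$.
\item $a_k(x_k)\ge(1-\eta_k)\tau_k$.
\item $x_k$ is the projection of $x_0$ onto $\{x:\ a_j(x)\le0\ \forall j<k\}$.
\item $i(k)\le\min\{k,3k^{1/n}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi=(i,j_1,\dots,j_r)\ne(0)$ and $R=R_i$.

(i) Since $\sum_s\mu_s\le1-1/R$, we have
\begin{equation}\label{eq:hupper}
h_\pi(x)\le-t-\sigma_i/R\qquad\text{whenever }v_1,\dots,v_{n-1}\ge0 .
\end{equation}
Together with $\|\nabla h_\pi\|\ge1$, this gives (i).

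(ii) The first entry of $-\nabla h_\pi$ is $1$. By \eqref{eq:V}, the others lie in $[0,1/R]$. Thus $\|\nabla h_\pi\|\le1+1/R$, which gives (ii).

(iii) Let $\pi=\pi_{k+1}$. If $r=0$, then $\pi_k$ has stage $i-1$, and
\[
h_\pi(x_k)=\sigma_{i-1}-\sigma_i\ge(1-1/R)\tau_k .
\]
If $r\ge1$, then $\pi_k$ either equals $(i,j_1,\dots,j_{r-1})$ or begins with $(i,j_1,\dots,j_{r-1},j_r-1)$. So $x_k$ agrees with $x_\pi$ in the coordinates $t,v_1,\dots,v_{r-1}$, and has $v_r\in\{0,V_r/R\}$. Hence
\[
h_\pi(x_k)\ge(1-2n/R)(1-1/R)\tau_k .
\]
In both cases, division by $\|\nabla h_\pi\|\le1+1/R$ gives (iii).

(iv) The case $k=0$ is clear. For feasibility, we show that $h_\pi(x_{\pi'})\le0$ whenever $\pi'$ equals or follows $\pi$. There are three cases.
\begin{itemize}
\item If $\pi'$ begins with $\pi$, then $h_\pi(x_{\pi'})=0$.
\item If $\pi'$ has stage $i'>i$, then \eqref{eq:hupper} gives $h_\pi(x_{\pi'})\le\sigma_{i'}-\sigma_i/R\le0$.
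\item Otherwise the two words have the same stage and first differ at a digit $s\le r$, with $j_s'>j_s$. In the sum defining $h_\pi(x_{\pi'})$, the terms before $s$ vanish. The term $s$ is at most $(2/R)(1-R)\le-1$, and the later terms total at most $1$.
\end{itemize}

For optimality, let $\pi=\pi_k$ and $\pi|s:=(i,j_1,\dots,j_s)$ for $0\le s\le r$. The functions $h_{\pi|s}$ are positive multiples of cuts among $a_0,\dots,a_{k-1}$, and they vanish at $x_\pi$. It therefore suffices to find $\lambda_0,\dots,\lambda_r\ge0$ with $x_0-x_\pi=\sum_s\lambda_s\nabla h_{\pi|s}$. With $q_s:=V_s^2/\sigma_i$, this is the triangular system
\[
\sum_{s=0}^r\lambda_s=1-\sigma_i,\qquad\Bigl(1-\frac{2n}R\Bigr)\lambda_s+\frac2R\sum_{p>s}\lambda_p=q_s\quad(1\le s\le r).
\]
By \eqref{eq:V}, $q_1\le R^{-2}$ and $q_{s+1}\le R^{-2}q_s$. If $0\le\lambda_p\le2q_p$ for all $p>s$, then $0\le\frac2R\sum_{p>s}\lambda_p\le q_s$, and so $0\le\lambda_s\le2q_s$. By downward induction, this holds for all $s\ge1$. Finally, $\lambda_0\ge1-\sigma_i-4R^{-2}\ge1-5R^{-2}>0$.

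(v) Every stage contains a word, so $i(k)\le k$. A stage $p\ge1$ contains between $p^{n-1}$ and $np^{n-1}$ words. For $k\ge1$, it follows that $k\ge\sum_{p=1}^{i(k)-1}p^{n-1}\ge(i(k)-1)^n/n$. Hence $i(k)\le1+(nk)^{1/n}\le3k^{1/n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}[Proof of (a)]
Take $R_i\equiv R:=8n/(1-\theta)$, so that $\eta_k\equiv\eta:=(1-\theta)/2$. Here $x^\star=0$ and $\delta(x_k)=\tau_k$. By Lemma~\ref{lem:counter}(i)--(iii) and \eqref{eq:minorant}, the families $\mathcal A_k=\{a_k\}$ satisfy Assumption~\ref{ass:cuts}. By (iv), the points $x_k$ are the iterates of \eqref{OA}. By (v), $\tau_k\ge R^{-6nk^{1/n}}$.

The projection of $x_k$ onto $\{a_k\le0\}$ is $x_k+a_k(x_k)u_k$. Its first coordinate is at least $-\tau_k+(1-\eta)^2\tau_k\ge-2\eta\tau_k$, and its other coordinates are nonnegative. It is thus an approximate projection onto $\RR^n_+$ with accuracy $2\eta=1-\theta$.
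\end{proof}

To make the cuts exact, we let their defects $\eta_k$ be summable and compensate for them with slowly decreasing weights. Take $R_i:=32n^2(i+1)^{n+1}$. Then
\[
\sum_{k\ge0}\eta_k\le\sum_{i\ge1}ni^{n-1}\frac{4n}{R_i}\le\frac18 ,
\]
and Lemma~\ref{lem:counter}(v) gives a constant $C=C(n)$ with
\begin{equation}\label{eq:tau}
\tau_k\ge\exp\bigl(-Ck^{1/n}\log(k+1)\bigr).
\end{equation}
Define $\psi_0:=\pi/4$ and $\psi_{k+1}:=\psi_k-2\eta_k$. These angles lie in $[\pi/6,\pi/4]$. For $l>k$, put $\phi:=\psi_k-\psi_l\in[2\eta_k,1/4]$. Since $\cos\psi_k\ge\sin\psi_k$ and $\sin\phi\ge\phi\cos\phi$,
\begin{equation}\label{eq:angles}
\sin\psi_l=\sin\psi_k\cos\phi-\cos\psi_k\sin\phi\le(1-2\eta_k)\sin\psi_k\cos\phi .
\end{equation}

\begin{proof}[Proof of (b)]
Let
\[
g:=\sup_{l\ge0}\,(\sin\psi_l)\,a_l .
\]
The functions in the supremum are $1$-Lipschitz and nonpositive at $0$. So $g$ is finite, convex and $1$-Lipschitz, and $0\in S$. Lemma~\ref{lem:counter}(i)--(ii) gives $a_l(e_1)\le-1/2$, whence $g(e_1)\le-1/4$. The cuts of the words $(i)$ force $t\ge0$ on $S$, so $x^\star=0$.

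At $x_k$, the term $l=k$ is at least $(1-\eta_k)\tau_k\sin\psi_k$. The terms $l<k$ are nonpositive. By Lemma~\ref{lem:counter}(i) and \eqref{eq:angles}, the terms $l>k$ are at most $(1-2\eta_k)\tau_k\sin\psi_k$. This gap is uniform in $l$, so $g=(\sin\psi_k)a_k$ near $x_k$. The only subgradient cut at $x_k$ is therefore $(\sin\psi_k)a_k$. By Lemma~\ref{lem:counter}(iv), the iterates are the points $x_k$. Since $\|x_k\|\ge\tau_k$, the bound \eqref{eq:lower} follows from \eqref{eq:tau}.
\end{proof}

\begin{proof}[Proof of (c)]
For $(x,s)\in\RR^n\times\RR$, define
\[
A_l(x,s):=(\sin\psi_l)\,a_l(x)-s\cos\psi_l,\qquad U_1:=\{s\le0\},\qquad U_2:=\bigcap_{l\ge0}\{A_l\le0\}.
\]
The vectors $\nu_l:=-\nabla A_l=(u_l\sin\psi_l,\cos\psi_l)$ have unit length and nonnegative entries. Since $A_l(e_1,-1/8)\le-1/8$ for all $l$, the point $(e_1,-1/8)$ is interior to both sets. Take the anchor $(x_0,1)$. The intersection contains the origin and lies in $\{t\ge0,\ s\le0\}$, so the origin is the solution.

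The anchor belongs to $U_2$, because $A_l(x_0,1)\le\sin\psi_l-\cos\psi_l\le0$. The first stored halfspace is therefore $U_1$, and the next iterate is $(x_0,0)$.

Suppose that the current iterate is $(x_k,0)\in U_1$ and that the stored cuts are $s,A_0,\dots,A_{k-1}$. The projection of this iterate onto $\{A_k\le0\}$ is $p:=(x_k,0)+A_k(x_k,0)\nu_k$, and
\[
A_l(p)=A_l(x_k,0)-A_k(x_k,0)\langle\nu_l,\nu_k\rangle .
\]
This is nonpositive for $l\le k$. For $l>k$, we have $\eta_l\le\eta_k$, so Lemma~\ref{lem:counter}(ii) gives $\langle u_l,u_k\rangle\ge1-\eta_k$. Hence $\langle\nu_l,\nu_k\rangle\ge(1-\eta_k)\cos\phi$, and \eqref{eq:angles} yields
\[
A_k(x_k,0)\langle\nu_l,\nu_k\rangle\ge(1-\eta_k)^2\tau_k\sin\psi_k\cos\phi\ge\tau_k\sin\psi_l\ge A_l(x_k,0).
\]
Thus $p\in U_2$. It follows that $p=P_{U_2}(x_k,0)$ and that the new cut is $A_k$.

In the resulting polyhedron, raising $s$ to $0$ preserves feasibility and brings the point closer to the anchor. On $\{s=0\}$, the constraints reduce to $a_0,\dots,a_k\le0$. By Lemma~\ref{lem:counter}(iv), the next iterate is $(x_{k+1},0)$.

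By induction, iterate number $k\ge1$ is $(x_{k-1},0)$. Its error is at least $\tau_{k-1}\ge\tau_k$, and \eqref{eq:tau} completes the proof.
\end{proof}

\begin{remark}
The same example shows that Kelley's method, as in Corollary~\ref{cor:kelley}, need not converge linearly when $n\ge2$. Let $f(x):=t+8\max\{0,g(x)\}$ on $X=[-1,1]^n$, with $g$ from part (b). Start at $e_1$ and take $\bar x=-e_1$. The first model is $t$, and it leads to the point $x_0=-e_1$ of the counter. After the visits to $x_0,\dots,x_{k-1}$, with $k\ge1$, the model is
\[
t+8\max\bigl\{0,\ \max_{l<k}(\sin\psi_l)a_l(x)\bigr\}.
\]
One of these $a_l$ equals $-\tau_k-t$, and $8\sin\psi_l\ge4$. So the minimizers are the points of $X$ that have $t=-\tau_k$ and satisfy all these cuts. The one nearest to $\bar x$ is $x_k$. Since $f(0)=0$, we obtain
\[
f(x_k)-\min_Xf\ge-\tau_k+4(1-\eta_k)\tau_k\ge\tau_k ,
\]
where $\tau_k$ is nonincreasing and satisfies \eqref{eq:tau}.
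\end{remark}

\section{Conclusion}

When every stored cut is deep and none is removed, anchored outer approximation in $\RR^n$ reaches violation $\varepsilon$ in $\mathcal O(\log^n(1/\varepsilon))$ iterations for fixed $n$ and $\theta$. Under any H\"older error bound, the same order holds for the norm error. This order is exact for $\theta<1$. For gradient cuts it is exact up to a power of $\log\log(1/\varepsilon)$.

Several questions remain. For exact projections onto a farthest set, our bounds place the power of the logarithm between $n-1$ and $n$. For Kelley's minimization method, they place it between $n$ and $n+1$. The upper bound does not cover variants that also store shallow halfspaces or that delete inactive ones. We have not optimized $C_{n,\theta}$, and we make no claim about running times in high dimension.

\end{document}
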